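# String Kernels with Nearly Optimal Margin for Variable-Length-Don't-Care Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable-length-don't-care (VLDC) pattern $\star w_1\star\cdots\star w_k\star$ asks whether $k$ words occur in a text in a given order. We study the best margin that any kernel can guarantee for these patterns on texts of length at most $n$. With the patterns themselves as features, the squared radius-margin ratio is $O(n^{2k})$. For every fixed $k\ge3$, we construct a kernel with ratio $\tilde O(n^{\lceil k/2\rceil+2})$, whatever the lengths of the words. It can be evaluated with $O(kn^3)$ arithmetic operations. We prove that every kernel has ratio $\tilde\Omega(n^{\lceil k/2\rceil})$ over any alphabet with at least two letters, so the optimal exponent is $k/2$ up to an additive constant. The same features give a distribution-free learner that runs in $n^{k/2+O(1)}$ time for fixed $k$, alphabet and accuracy. Its exponent is optimal among statistical query algorithms, again up to an additive constant.

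## 1 Introduction

A string kernel is useful for text classification when it can be evaluated quickly and separates the classes with a large margin. The second property is measured by the squared ratio $M$ of the radius of the data to the margin. The kernel perceptron makes at most $M$ mistakes [1], and the hard-margin support vector machine (SVM) trained on $m$ examples has error $O(M/m)$ at any fixed confidence [2].

Well-known string kernels are built from substrings, subsequences [3], substrings with mismatches [4], and transducers [5]. Kontorovich, Cortes and Mohri [6] showed that a subsequence kernel separates every piecewise testable language. Narisawa, Bannai, Hatano, Inenaga and Takeda [7] considered labels that depend on the *order of several words*. For such labels they introduced kernels whose features are variable-length-don't-care (VLDC) patterns. They asked for cheaper kernels that remain accurate, and for an account of what their kernels can classify.

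It has not been known, however, how well a kernel can perform this task. Suppose that a text is positive when it contains unknown words $w_1,\dots,w_k$ in this order. Unweighted VLDC features with at most $k$ words separate the classes, since the target is one of the features. But a text of length $n$ can have on the order of $n^{2k}$ such features, and this argument gives only $M=O(n^{2k})$. We know of no better published bound.

In this paper, we determine the best possible exponent to within an additive 2. Let $k\ge3$, $h=\lceil k/2\rceil$ and $L=\lceil\log_2n\rceil+1$. Over any alphabet with at least two letters, the best ratio $M_k(n)$ that a kernel can guarantee on texts of length at most $n$ satisfies

$$\Big\lfloor \frac{n}{3k^2L}\Big\rfloor^{h}\ \le\ M_k(n)\ \le\ 100\,n^2\,(6nL^3)^h .$$

The lower bound holds for all kernels, however expensive they are to evaluate. The upper bound is attained by a new *two-sided VLDC kernel*, which depends on $n$ and $h$ and takes $O(kn^3)$ arithmetic operations to evaluate.

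Two ideas each halve the exponent $2k$. First, a feature records *where* half of a pattern ends, rather than whether a whole pattern matches. Second, the $O(n^2)$ choices for the next word are replaced by $O(n\log n)$ tokens. For the lower bound, we show that $2h-1$ ordered words can compute the parity of $h$ bits selected from a text.

The construction also speeds up learning. For fixed $k$, alphabet and accuracy, trying every pattern that matches a positive example takes $n^{2k+O(1)}$ time. Our features give a distribution-free learner with running time $n^{k/2+O(1)}$, and no statistical query algorithm improves the coefficient $1/2$. Under the randomized Strong Exponential Time Hypothesis (SETH), a learner that must output a pattern with at most $k$ words needs exponent $k$, if it is to be polynomial in the inverse error. Under this hypothesis and for large $k$, classification is therefore polynomially faster than pattern discovery in the sense of [8].

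Earlier work on learning these patterns concerns other regimes. When $k$ is unbounded, finding a consistent regular pattern is NP-hard [9], and predicting even a subsequence pattern is cryptographically hard [10]. Case et al. [11] learn a subclass under restricted distributions. DiCicco and Reichman [12] bound the VC dimension and communication complexity of subsequence containment.

Several of our tools are borrowed. Limits on all kernels were studied in [13, 14], and deriving margin and query lower bounds from orthogonal functions is standard [14, 15]. Joining a forward scan to a backward scan goes back to Hirschberg [16]. A related halving of an exponent occurs in counting the classes of Simon's congruence [17]. Our automaton is derived from the Wildcard DAWG of [18], and its tokens are inspired by the rounded prefix lengths of z-fast tries [19].

## 2 Preliminaries

### 2.1 VLDC Patterns

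Fix an alphabet $\Sigma$ with $\sigma$ letters and an integer $n\ge2$, and put $L=\lceil\log_2n\rceil+1$. A *text* is a string of length at most $n$. We write $x[i,j]$ for the substring of $x$ from position $i$ to position $j$, $x^R$ for the reversal of $x$, and $\varepsilon$ for the empty string. The set $Sub(x)$ of substrings of a text $x$, including $\varepsilon$, has at most $n^2$ elements. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ that depend on $k$.

**Definition 1.** *Let $\Pi_k$ be the set of patterns $p=\star w_1\star\cdots\star w_r\star$ with $1\le r\le k$ and nonempty words $w_1,\dots,w_r\in\Sigma^*$. The pattern $p$ matches $x$ if $x\in\Sigma^*w_1\Sigma^*\cdots\Sigma^*w_r\Sigma^*$. We put $y_p(x)=1$ in this case, and $y_p(x)=-1$ otherwise.*

For a nonempty string $w$, let $End_x(w)$ be the set of positions at which an occurrence of $w$ ends in $x$. For $0\le i\le|x|$, let

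$$next_x(i,w)=\min\{j\in End_x(w)\mid j\ge i+|w|\},$$

where $\min\emptyset=\infty$.

For a sequence $u=(w_1,\dots,w_r)$ with $r\ge0$, let $pos_x(u)$ be the length of the shortest prefix of $x$ matched by $\star w_1\star\cdots\star w_r\star$, or $|x|+1$ if there is none. This value can be computed greedily. Put $j_0=0$ and $j_g=next_x(j_{g-1},w_g)$. By induction, $pos_x(u)=j_r$ if no step gives $\infty$, and $pos_x(u)=|x|+1$ otherwise.

**Theorem 1 ([20]).** *The nonempty substrings of $x$ have at most $2|x|$ distinct sets $End_x(w)$. The substrings with a given end set are suffixes of the longest one, and their lengths form an interval.*

### 2.2 Kernels and Margins

A kernel is a function $K(s,t)=\phi(s)\cdot\phi(t)$, where $\phi$ maps texts into a real Hilbert space.

**Definition 2 (Cost).** *For a kernel $K$ with feature map $\phi$, let*

$$cost_k(K)=\max_x K(x,x)\cdot\sup_{p\in\Pi_k}\inf\big\{\|z\|^2 \;\big|\; y_p(x)\,z\cdot\phi(x)\ge1\text{ for every text }x\big\}.$$

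*The cost is infinite if some pattern admits no such $z$. Let $M_k(n)$ be the infimum of $cost_k(K)$ over all kernels.*

Thus the cost is the worst squared radius-margin ratio over $\Pi_k$. Normalizing a kernel as in [7] cannot increase it, since we may multiply $z$ by $\max_x\|\phi(x)\|$.

## 3 Two-Sided VLDC Kernels

We first group the words that behave alike when the greedy scan of a text $x$ stands at position $i$.

**Definition 3 ($i$-Class).** *Partition the nonempty strings $w$ with $next_x(i,w)<\infty$ according to the pair $(End_x(w),next_x(i,w))$. The parts are the* $i$-classes *of $x$. The common value of $next_x(i,w)$ on a class is its* target.

**Lemma 1.** *For any text $x$ and any $i$, there are at most $3n$ $i$-classes. A class with target $j$ consists of suffixes of $x[1,j]$ whose lengths form an interval.*

*Proof.* Consider the class with end set $E$ and target $j$. Let $j^-$ be the predecessor of $j$ in $E$, or $-\infty$ if there is none. A string $w$ with end set $E$ belongs to the class exactly when

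$$j^-<i+|w|\le j. \tag{1}$$

By Theorem 1, the lengths in the class form an intersection of two intervals. The longest member is therefore either the longest string with end set $E$, or the string $x[i+1,j]$. There are at most $2n$ strings of the first kind and at most $n$ of the second. $\square$

A pattern cannot refer to these classes directly, since they depend on the text. We now give them names that do not.

A *dyadic interval* is an integer interval $[a2^e+1,(a+1)2^e]\subseteq[1,2^{L-1}]$, where $a,e\ge0$ are integers. These intervals form a binary tree with $L$ levels and fewer than $4n$ nodes. Every subinterval of $[1,n]$ is partitioned by its maximal dyadic subintervals. There are at most two of each size, hence at most $2L$ in all.

**Definition 4 (Token).** *A* token *is a pair $(I,v)$, where $I$ is a dyadic interval and $v$ is a string of length $\min I$. The tokens of a nonempty string $w$ are*

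$$T(w)=\{(I,v)\mid |w|\in I\text{ and }v\text{ is the suffix of }w\text{ of length }\min I\}.$$

Note that $|T(w)|\le L$.

**Definition 5 (Token Automaton).** *The automaton $TA(x)$ has states $0,\dots,|x|$ and initial state $0$. For each $i$-class $C$ and each maximal dyadic subinterval $I$ of the lengths in $C$, it has an edge from $i$ to the target of $C$. The label of this edge is $(I,v)$, where $v$ is the member of $C$ of length $\min I$.*

An edge from $i$ labeled $(I,v)$ leads to $next_x(i,v)$, so $TA(x)$ is deterministic. By Lemma 1, at most $6nL$ edges leave each state.

**Lemma 2.** *Let $w$ be a nonempty substring of a text $x$, and let $i$ be a state. If $next_x(i,w)<\infty$, then exactly one edge from $i$ has its label in $T(w)$, and it leads to $next_x(i,w)$. Otherwise there is no such edge.*

*Proof.* Suppose that an edge from $i$ arises from the class $C$ and has label $(I,v)\in T(w)$. Since $|w|\in I$, the class $C$ contains a string $w'$ of length $|w|$. Since $v$ is a suffix of $w$,

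$$\emptyset\ne End_x(w)\subseteq End_x(v)=End_x(w').$$

Thus $w$ and $w'$ have the same length and end at a common position, so $w=w'\in C$. In particular, $next_x(i,w)$ is finite and equals the target of $C$. Moreover, $I$ is the unique maximal dyadic subinterval of the lengths in $C$ that contains $|w|$. Hence there is at most one such edge.

Conversely, if $next_x(i,w)<\infty$, then the class of $w$ and this subinterval give an edge with label in $T(w)$. $\square$

For example, let $x=abbab$. The $1$-class $\{bab,bbab\}$ gives a single edge from $1$ to $5$, labeled $([3,4],bab)$. This label is also a token of $abab$, which does not occur in $x$. Lemma 2 says that such false matches come only from words that are absent from the *whole* text. A linear classifier can penalize these words one at a time, which is the purpose of the third block below.

For a sequence $\theta$ of tokens, let $\rho_x(\theta)=|x|+1-j$ if $\theta$ labels a path from $0$ to $j$ in $TA(x)$. Let $\rho_x(\theta)=0$ if it labels no path from $0$.

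**Definition 6 (Two-Sided VLDC Kernel).** *Let $h\ge2$ and $W=4(n+1)L^h$. The vector $\phi_h(x)$ has three blocks of coordinates:*

1. *the value $\rho_x(\theta)$, for each sequence $\theta$ of at most $h$ tokens;*
2. *the value $\rho_{x^R}(\theta)$, for each such sequence;*
3. *for each $w\in\Sigma^*$, the value $W$ if $w\in Sub(x)$, and $0$ otherwise.*

*The* two-sided VLDC kernel *is $K_h(s,t)=\phi_h(s)\cdot\phi_h(t)$.*

Each of the first two blocks has at most $\sum_{r=0}^h(6nL)^r\le2(6nL)^h$ nonzero coordinates. Since $n,L,h\ge2$, it follows that

$$K_h(x,x)\le4(n+1)^2(6nL)^h+16(n+1)^2L^{2h}n^2\le R_h,\qquad R_h:=4n^2(6nL^2)^h. \tag{2}$$

## 4 An Algorithm to Compute Two-Sided VLDC Kernels

In this section we show that the kernel can be evaluated without listing its features.

**Theorem 2.** *For any texts $s,t$ and any $h\ge2$, $K_h(s,t)$ can be computed with $O(n^2)$ letter comparisons and $O(hn^3)$ arithmetic operations on integers of $O(h\log n)$ bits.*

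*Proof.* Let $suf_{s,t}(j,j')$ be the length of the longest common suffix of $s[1,j]$ and $t[1,j']$. We tabulate $suf_{s,t}$, $suf_{s,s}$ and $suf_{t,t}$ in $O(n^2)$ steps. The end set, in $s$ or in $t$, of any substring of either text can then be read off in $O(n)$ steps. Counting each substring of $s$ at its first occurrence gives $|Sub(s)\cap Sub(t)|$ in $O(n^3)$ steps. The third block contributes $W^2$ times this number.

We next describe the edges that enter a state $j$ of $TA(x)$, for $x\in\{s,t\}$. For a dyadic interval $I=[a,b]$ with $b\le j$, let $S_x(I,j)$ be the set of states $i$ such that the suffixes of $x[1,j]$ with lengths in $I$ all lie in one $i$-class with target $j$. For $b>j$, let $S_x(I,j)=\emptyset$.

Let $b\le j$. If the suffixes of lengths $a$ and $b$ have different end sets, then $S_x(I,j)$ is empty. Otherwise, by (1), it consists of the states $i$ with $j^--a<i\le j-b$. Put

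$$D_x(I,j)=S_x(I,j)\setminus S_x(\hat I,j),$$

where $\hat I$ is the parent of $I$, and nothing is removed if $I$ is the root. By Definition 5, there is an edge from $i$ to $j$ labeled $(I,v)$ exactly when $i\in D_x(I,j)$ and $v=x[j-a+1,j]$. Each $D_x(I,j)$ is a union of at most two intervals, and all these sets can be found in $O(n^3)$ steps.

Let $\Gamma_r(j,j')$ be the number of sequences of $r$ tokens that lead from $0$ to $j$ in $TA(s)$ and from $0$ to $j'$ in $TA(t)$. The table $\Gamma_0$ is $1$ at $(0,0)$ and $0$ elsewhere. Since the automata are deterministic, for $r\ge1$ we have

$$\Gamma_r(j,j')=\sum_{I:\ \min I\le suf_{s,t}(j,j')}\ \ \sum_{i\in D_s(I,j)}\ \sum_{i'\in D_t(I,j')}\Gamma_{r-1}(i,i').$$

The two inner sums range over at most four rectangles. They take $O(1)$ operations once the two-dimensional prefix sums of $\Gamma_{r-1}$ are known. Hence each table takes $O(n^3)$ operations. The first block contributes

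$$\sum_{r=0}^h\sum_{j,j'}\Gamma_r(j,j')\,(|s|+1-j)(|t|+1-j'),$$

and the second block is handled by reversing both texts. The entries of $\Gamma_r$ sum to at most $(6nL)^r$, so all the numbers have $O(h\log n)$ bits. $\square$

## 5 Performance Analysis

In this section we compare the new kernel with all other kernels, and then turn to learning time. Throughout, $k\ge3$ and $h=\lceil k/2\rceil$.

### 5.1 The Margin of the Two-Sided Kernel

**Lemma 3.** *For any $p\in\Pi_{k}$ there is a vector $z_p$ with $\|z_p\|_1\le7L^h$ and $\|z_p\|_2^2\le23L^h$ such that $y_p(x)\,z_p\cdot\phi_h(x)\ge1$ for every text $x$.*

*Proof.* For a sequence $u=(v_1,\dots,v_g)$ of at most $h$ words, put

$$T(u)=T(v_1)\times\cdots\times T(v_g),\qquad A_x(u)=\sum_{\theta\in T(u)}\rho_x(\theta).$$

If $g=0$, then $T(u)$ consists of the empty sequence. We always have $0\le A_x(u)\le(n+1)L^h$.

Suppose that all the words of $u$ lie in $Sub(x)$. By Lemma 2 and induction on $g$, a path from $0$ with label in $T(u)$ follows the greedy scan. There is exactly one such path if the scan succeeds, and none if it fails. In both cases,

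$$A_x(u)=|x|+1-pos_x(u). \tag{3}$$

Now let $p=\star w_1\star\cdots\star w_r\star$ and $g=\lceil r/2\rceil$. Put $u=(w_1,\dots,w_g)$ and $u'=(w_r^R,\dots,w_{g+1}^R)$. The pattern matches $x$ exactly when its two halves match a prefix and a suffix of $x$ that do not overlap. Hence

$$y_p(x)=1\iff pos_x(u)+pos_{x^R}(u')\le|x|. \tag{4}$$

Define $z_p$ as follows, with all other coordinates equal to zero.

- In the first block, it is $2$ on $T(u)$ and $-2$ on the empty sequence.
- In the second block, it is $2$ on $T(u')$.
- In the third block, it is $-r-1/W$ at $\varepsilon$. At $w\ne\varepsilon$, it is the number of indices $i$ with $w_i=w$.

Let $d$ be the number of indices $i$ with $w_i\notin Sub(x)$. Then

$$z_p\cdot\phi_h(x)=2A_x(u)+2A_{x^R}(u')-2(|x|+1)-1-Wd.$$

If $d\ge1$, then $p$ does not match $x$, and this value is at most $4(n+1)L^h-3-W=-3$. If $d=0$, then by (3) it equals

$$2\big(|x|-pos_x(u)-pos_{x^R}(u')\big)+1.$$

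This is an odd integer, and by (4) its sign is $y_p(x)$.

Finally, $\|z_p\|_1\le4L^h+2r+3$ and $\|z_p\|_2^2\le8L^h+4+r^2+(r+1)^2$. The stated bounds follow from $r\le2h$, $L^h\ge2^h\ge2h\ge4$ and $(2h+1)^2\le7\cdot2^h$. $\square$

**Theorem 3.** *For any alphabet, any $n\ge2$ and any $k\ge3$,*

$$cost_k(K_h)\le100\,n^2(6nL^3)^h .$$

*Proof.* By (2) and Lemma 3, the cost is at most $23L^hR_h=92n^2(6nL^3)^h$. $\square$

The number of words need not be known in advance.

**Corollary 1.** *For each $n$ there is a single kernel $K_*$, computable in time polynomial in $n$, such that $cost_k(K_*)\le100\,h^2n^2(6nL^3)^h$ for all $3\le k\le n$.*

*Proof.* Take $K_*=\sum_{g=2}^nK_g/(g^2R_g)$, which is computable in polynomial time by Theorem 2. By (2), $K_*(x,x)<1$. For $p\in\Pi_k$, use the weight vector $h\sqrt{R_h}\,z_p$ in the summand $g=h$, and zero in the others. $\square$

### 5.2 Comparison with All Other Kernels

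From now on, assume that $\Sigma$ contains two letters $0$ and $1$. The *codeword* of a bit string $\beta_1\cdots\beta_q$ is

$$110\,\beta_10\,\beta_20\cdots\beta_q0 .$$

Consider a concatenation of codewords of equal length, possibly with extra zeros around them. The string $11$ occurs only at the start of a codeword. Hence a codeword of that length occurs only where it was placed.

Let $N=\lfloor n/(3k^2L)\rfloor$. The lower bounds below are trivial if $N=0$, so we assume $N\ge1$. In the next lemma, the first half of a pattern adds up some bits and the middle word rounds the sum. The second half then subtracts the same bits, leaving only the rounding error.

**Lemma 4.** *There are binary texts $x(\xi)$, for $\xi\in\{0,1\}^{h\times N}$, and patterns $p_{\mathbf a}\in\Pi_k$, for $\mathbf a=(a_1,\dots,a_h)\in[1,N]^h$, such that*

$$y_{p_{\mathbf a}}(x(\xi))=(-1)^{\xi_{1,a_1}+\cdots+\xi_{h,a_h}}.$$

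*Proof.* Let $m=2h-1\le k$. We first work with the letters $(g,a)$, where $1\le g\le m$ and $1\le a\le N$. Give each letter the bit

$$b(g,a)=\begin{cases}\xi_{g,a}&\text{if }g<h,\\ 0&\text{if }g=h,\\ 1-\xi_{g-h,a}&\text{if }g>h.\end{cases}$$

For $t=0,1,2,\dots$, let *round* $t$ be the string

$$B_m^1\cdots B_2^1B_1^1\ \ B_1^0B_2^0\cdots B_m^0 .$$

Here $B_g^\beta$ lists the letters $(g,a)$ with $b(g,a)=\beta$, in increasing order of $a$. There is one exception: the letter $(h,a)$ is listed only when $t\equiv\xi_{h,a}\pmod2$.

Concatenate all the rounds, and delete the initial part $B_m^1\cdots B_1^1$ of round $0$. Call the resulting infinite string $X$, and let $x(\xi)$ be its prefix through round $h-1$. The words of $p_{\mathbf a}$ are the single letters

$$(1,a_1),\dots,(h-1,a_{h-1}),\ \ (h,a_h),\ \ (h+1,a_1),\dots,(2h-1,a_{h-1}).$$

Scan $X$ greedily. Just before the $g$-th word is sought, the scan stands between $B_g^1$ and $B_g^0$ of some round $t$. For $g=1$ this holds because of the deletion. For $g>1$ it holds because both $B_{g-1}^1$ and $B_{g-1}^0$ lie between these two lists. Thus, if $g\ne h$, the letter $(g,a)$ is next found in round $t+b(g,a)$. The letter $(h,a)$ is next found in whichever of the rounds $t$ and $t+1$ is congruent to $\xi_{h,a}$ modulo $2$.

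Let $S=\sum_{g<h}\xi_{g,a_g}$ and $\pi=(S+\xi_{h,a_h})\bmod2$. The first $h-1$ words take the scan to round $S$, and the middle word takes it to round $S+\pi$. The last $h-1$ words advance it by $h-1-S$ rounds. The scan ends in round $h-1+\pi$, so $p_{\mathbf a}$ matches $x(\xi)$ exactly when $\pi=0$.

There are $mN\le2^{L-1}$ letters. Replace them by distinct codewords of length $2L+1$, in both the texts and the patterns. This preserves matching and non-matching, and the texts now have length at most $hmN(2L+1)\le3k^2LN\le n$. $\square$

Write $\chi_{\mathbf a}(\xi)=y_{p_{\mathbf a}}(x(\xi))$. For uniform $\xi$, these $N^h$ distinct parities are orthonormal and have mean zero.

**Theorem 4.** *Let $\sigma\ge2$, $n\ge2$ and $k\ge3$. Every kernel $K$ satisfies*

$$cost_k(K)\ge\Big\lfloor\frac n{3k^2L}\Big\rfloor^h .$$

*Proof.* Let $\phi$ be a feature map of $K$, and put $R=\max_xK(x,x)$ and $c_{\mathbf a}=\mathbb E_\xi[\chi_{\mathbf a}(\xi)\,\phi(x(\xi))]$. Bessel's inequality, applied in each coordinate, gives

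$$\sum_{\mathbf a}\|c_{\mathbf a}\|^2\le\mathbb E_\xi\|\phi(x(\xi))\|^2\le R .$$

Choose $\mathbf a$ with $\|c_{\mathbf a}\|^2\le R/N^h$. If $z$ satisfies the constraints of Definition 2 for $p_{\mathbf a}$, then

$$1\le\mathbb E_\xi[\chi_{\mathbf a}(\xi)\,z\cdot\phi(x(\xi))]=z\cdot c_{\mathbf a}\le\|z\|\sqrt{R/N^h}.$$

Hence $R\|z\|^2\ge N^h$. $\square$

Neither a bias term nor a soft margin avoids this bound. A bias does not change the expectation above, since $\chi_{\mathbf a}$ has mean zero. If the expected hinge loss is at most $1-\alpha$ with $\alpha>0$, then that expectation is at least $\alpha$, and so $R\|z\|^2\ge\alpha^2N^h$.

### 5.3 Learning Time Comparison

Let texts $x$ be drawn from an arbitrary distribution and labeled $y=y_p(x)$ for an unknown $p\in\Pi_k$. A *statistical query* with tolerance $\tau$ [21] submits a function $q(x,y)\in[-1,1]$ and receives a number within $\tau$ of $\mathbb E\,q(x,y)$.

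Our learner works directly with the features of $K_h$ and uses the small $\ell_1$ norm in Lemma 3. It combines levelwise enumeration [22] with boosting by coordinate descent [23].

**Theorem 5.** *Let $k\ge3$ and $0<\eta<1$. For any distribution on texts and any target in $\Pi_k$, a classifier with error at most $\eta$ can be found with $\sigma\eta^{-3}n^{h+3}L^{O(k)}$ statistical queries of tolerance $\eta/(112(n+1)L^{2h})$. From random examples, such a classifier can be found with probability at least $1-\delta$ in time*

$$n^{k/2+O(1)}\,L^{O(k)}\,(\sigma/\eta)^{O(1)}\log^{O(1)}(2/\delta).$$

*All the hidden constants are absolute.*

*Proof.* Put $\psi=\phi_h/W$, whose coordinates lie in $[0,1]$, and put $\gamma=\eta/(7L^hW)$. All queries have tolerance $\gamma/4$.

*Finding the frequent coordinates.* Call a coordinate *frequent* if it is nonzero with probability at least $\gamma$. To *test* a coordinate, query this probability and *keep* the coordinate if the answer is at least $3\gamma/4$. A frequent coordinate is kept whenever it is tested, and a kept coordinate is nonzero with probability at least $\gamma/2$. Hence, from a family of coordinates of which at most $F$ are nonzero on any one text, we keep at most $2F/\gamma$.

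In the third block, test $\varepsilon$, and then test $wa$ for every kept $w$ and every $a\in\Sigma$. Prefixes of frequent strings are frequent, so all frequent strings are kept. At most $2n^2/\gamma$ strings are kept in all.

In the first block, test the empty sequence. Then extend each kept sequence $\theta$ of length less than $h$ by each token $(I,v)$ such that $v$ was kept, and test the result. If the extended coordinate is nonzero on $x$, then $\rho_x(\theta)\ne0$ and $v\in Sub(x)$. By induction on the length, all frequent sequences are kept. The second block is treated in the same way, requiring instead that $v^R$ was kept.

This phase keeps $O((6nL)^h/\gamma)$ coordinates and uses $O(\sigma n^2/\gamma+(6nL)^{h-1}n^2L/\gamma^2)$ queries.

*Combining them.* Let $\mu(t)=\min\{1,\max\{0,1-t\}\}$ and $\Phi(t)=\int_t^\infty\mu(s)\,ds$. Then $\Phi\ge0$ and $\Phi(0)=1/2$. Since $\mu$ is $1$-Lipschitz,

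$$\Phi(t+\Delta)\le\Phi(t)-\mu(t)\Delta+\Delta^2/2 .$$

Start with $f=0$. In each step, query

$$G_c=\mathbb E[\mu(yf(x))\,y\,\psi_c(x)]$$

for every kept coordinate $c$. If some answer has absolute value at least $3\gamma/4$, choose one such $c$ and add $\pm(\gamma/2)\psi_c$ to $f$, with the sign of the answer. Otherwise output the sign of $f$.

In an update, $G_c$ has the chosen sign and $|G_c|\ge\gamma/2$. So $\mathbb E\,\Phi(yf(x))$ decreases by at least $\gamma^2/4-\gamma^2/8=\gamma^2/8$, and there are at most $4/\gamma^2$ updates.

At termination, $|G_c|<\gamma$ for every kept coordinate. The same holds for all other coordinates, since they are not frequent. Lemma 3 now gives

$$\Pr[yf(x)\le0]\le\mathbb E\,\mu(yf(x))\le\mathbb E[\mu(yf(x))\,y\,z_p\cdot\phi_h(x)]\le W\|z_p\|_1\gamma\le\eta .$$

*Resources.* The two phases use $O(\sigma(6nL)^h/\gamma^3)$ queries, where $1/\gamma=28(n+1)L^{2h}/\eta$. This is the stated number; call it $Q$. Since $f$ has at most $4/\gamma^2$ terms, each query function can be evaluated on a text in time polynomial in $n$, $h$, $\log\sigma$ and $1/\gamma$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2Q/\delta))$ fresh examples per query make all the answers valid with probability at least $1-\delta$. The time bound follows. $\square$

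The coefficient $1/2$ cannot be improved with statistical queries.

**Theorem 6.** *Let $\sigma\ge2$ and $k\ge3$. Suppose that an algorithm makes at most $Q$ statistical queries of tolerance $\tau$. Suppose also that, for every distribution on texts, every target in $\Pi_k$ and all valid answers, it achieves error at most $1/4$ with probability at least $1/2$. Then*

$$\frac Q{\tau^2}+4\ge\frac12\Big\lfloor\frac n{3k^2L}\Big\rfloor^h .$$

*Proof.* Use the texts $x(\xi)$ with $\xi$ uniform, and the targets $p_{\mathbf a}$. Write a query as $q(x,y)=q_0(x)+yq_1(x)$, where $|q_1|\le1$. Let the oracle answer $\mathbb E\,q_0$ whenever this is valid, and answer exactly otherwise. By Bessel's inequality, the answer $\mathbb E\,q_0$ is valid for all but at most $1/\tau^2$ targets.

Fix the random bits of the algorithm, and follow the run in which every answer is $\mathbb E\,q_0$, for at most $Q$ queries. This is the actual run for all but at most $Q/\tau^2$ targets. Its output has error at most $1/4$ only on targets with which it has correlation at least $1/2$. By Bessel's inequality again, there are at most four of these. So the algorithm succeeds on at most $Q/\tau^2+4$ of the $N^h$ targets. Averaging over the random bits completes the proof. $\square$

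For comparison, we record the cost of finding a pattern. Randomized SETH implies that, for every $\alpha>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $\nu$ variables in time $2^{(1-\alpha)\nu}$ times a polynomial in the formula size. The following is a direct adaptation of the set cover reduction of Pătraşcu and Williams [24], included only to put Theorem 5 in context.

**Proposition 1.** *Assume randomized SETH, and fix $k\ge3$, $\alpha>0$ and $\Sigma=\{0,1\}$. No distribution-free learner for $\Pi_k$ runs in time $n^{k-\alpha}(1/\eta)^{O(1)}$ and outputs, with probability at least $2/3$, a pattern in $\Pi_k$ with error at most $\eta$.*

*Proof.* Split the variables of a formula into $k$ groups of size at most $\lceil\nu/k\rceil$. An *item* is an assignment to one group. It *covers* its group and the clauses that it satisfies. The formula is satisfiable exactly when at most $k$ items cover all groups and clauses.

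Give the items $a$ distinct codewords $c_a$ of a common length $\ell=O(\nu)$, and put $e_a=0^\ell c_a0^\ell$. Take two positive texts: the concatenation of all the $c_a$, and the concatenation of all the $e_a$ in the same order. For each group or clause, concatenate the $e_a$ of the items that do not cover it, and take the $k$-th power of this string as a negative text. All these texts have length at most $n=O(\nu2^{\nu/k})$.

The codewords of a cover, taken in order, form a pattern consistent with these examples. Conversely, let $p\in\Pi_k$ be consistent. Each word of $p$ occurs in the first positive text, so it does not contain $0^\ell$. It also occurs in the second, so it is a substring of some $e_a$. Choose one such item for each word. If these items left a group or clause uncovered, then $p$ would match the corresponding negative text. So they form a cover.

Run the learner on the uniform distribution over the examples, with $\eta$ equal to half the reciprocal of their number. Stop it at its time bound and check its output. This decides satisfiability in time $2^{(1-\alpha/k)\nu}$ times a polynomial, a contradiction. $\square$

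## 6 Conclusions and Future Work

We studied how well a kernel can recognize $k$ words in order. For fixed $k\ge3$ and at least two letters, the optimal squared radius-margin ratio lies between $n^{\lceil k/2\rceil}$ and $n^{\lceil k/2\rceil+2}$, up to logarithmic factors. The two-sided VLDC kernel attains the upper bound and takes $O(kn^3)$ arithmetic operations to evaluate. Its features give a distribution-free learner with exponent $k/2+O(1)$, which is optimal for statistical queries up to the additive constant.

A factor of $n^2$, apart from logarithms, still separates the two margin bounds. We also do not know whether a kernel with margin exponent $k/2+O(1)$ can be evaluated in nearly quadratic time. Finally, our guarantees concern the worst case, and the accuracy of the kernel on real text remains to be tested.
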